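# Semidefinite Facial Reduction without Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite facial reduction replaces a $d$-dimensional cluster in a manifold learning problem by $d+1$ rows of the matrix variable and $\binom{d+1}{2}$ constraints, provided that every distance in the cluster is prescribed. We prove an exact reduction under the much weaker assumption that the missing distances contain no $t\times t$ block. All but $\mathcal O_d(t(\log 2t)^{d/2})$ points then behave exactly as if they formed a clique, whatever the size and geometry of the cluster. The exponent $d/2$ is optimal in every dimension, and the conclusion is stable under noise. For sufficiently large clusters in general position, $d+t$ rows and $\binom{d+t}{2}$ constraints suffice, and they can be found in randomized polynomial time.

**Keywords:** facial reduction, Euclidean distance matrix completion, dimensionality reduction, semidefinite programming

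## 1. Introduction

Maximum variance unfolding (Weinberger and Saul, 2004) and related methods learn a kernel matrix from a graph of prescribed distances by semidefinite programming (SDP). The matrix has a row for every data point, and there is a constraint for every edge. Large instances must therefore be reduced before they can be solved.

The paper *Large-Scale Manifold Learning by Semidefinite Facial Reduction*, cited here as SFU, gives a reduction that loses nothing. If a cluster is a clique of embedding dimension $d$, it needs only $d+1$ rows of the matrix variable (Krislock and Wolkowicz, 2010) and only $\binom{d+1}{2}$ constraints (SFU, Theorem 2). The clique is essential to both proofs, which start from the full distance matrix of the cluster.

In this paper, we remove the need for cliques. A graph is *$t$-joined* if it has an edge between any two disjoint sets of $t$ vertices. Cliques are the case $t=1$. For larger $t$, almost all distances may be missing, and the graph need not contain a triangle. We prove the following for a $t$-joined cluster of $p$ points in $\mathbb R^d$.

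1. The cluster reduces exactly to at most $d+1+s$ rows and $\binom{d+1+s}{2}$ constraints, where $s=\mathcal O_d(t(\log 2t)^{d/2})$ does not depend on $p$. The points are arbitrary and may even coincide (Theorem 5).
2. If the points are in general position and $p$ exceeds a threshold of order $t(\log 2t)^{d/2}$, then $s$ can be replaced by $t-1$ (Theorem 4).
3. The bound on $s$ and the threshold on $p$ are optimal up to a power of $\log\log t$. Slightly smaller clusters may admit no reduction at all (Theorem 7).

Sections 2 and 3 give notation and earlier work. Section 4 develops the reduction in three steps, Section 5 proves the lower bound, and Section 6 concludes.

## 2. Notation

We write $\mathcal S^n_+$ for the positive semidefinite matrices of order $n$, $\boldsymbol e$ for the all-ones vector, and $\mathcal S^n_C$ for the symmetric matrices $K$ with $K\boldsymbol e=0$. We put $\mathcal K(K)_{ij}=K_{ii}+K_{jj}-2K_{ij}$. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. Logarithms are natural, $d,t\ge1$ are integers, and constants in $\mathcal O_d$ depend only on $d$.

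A *cluster* consists of a graph $G=(\mathcal C,E)$ on $\mathcal C=\{1,\dots,p\}$ and points $x_1,\dots,x_p\in\mathbb R^d$. Its prescribed squared distances are $D_{ij}=\|x_i-x_j\|^2$ for $ij\in E$. We write $N(v)$ for the neighbors of $v$, and $e(\mathcal A,\mathcal B)$ for the number of edges between two disjoint sets. Induced subgraphs of a $t$-joined graph are $t$-joined.

A *realization* of $\mathcal W\subseteq\mathcal C$ is a family $(y_i)_{i\in\mathcal W}$, in a Euclidean space of any dimension, with $\|y_i-y_j\|^2=D_{ij}$ on all edges inside $\mathcal W$. A set $\mathcal R\subseteq\mathcal W$ is *rigid in $\mathcal W$* if every realization of $\mathcal W$ satisfies $\|y_i-y_j\|=\|x_i-x_j\|$ for all $i,j\in\mathcal R$. After enlarging the space and applying an isometry, we may then assume that $y=x$ on $\mathcal R$.

Finally, $\mathbf{aff}(\mathcal A)$ is the affine hull of $\{x_i:i\in\mathcal A\}$. A *basis* of $\mathcal A$ is a minimal subset with the same affine hull. It has at most $d+1$ elements.

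## 3. Background

If the cluster consists of the first $p$ of $n$ data points, its constraints define the set

$$
\mathcal F=\{K\in\mathcal S^n_+\cap\mathcal S^n_C:\ \mathcal K(K)_{ij}=D_{ij}\text{ for all }ij\in E\}. \tag{1}
$$

For complete $G$, Krislock and Wolkowicz (2010) found the minimal face of $\mathcal S^n_+$ containing $\mathcal F$. Theorem 2 of SFU shows that, on this face, the constraints within a basis imply all the others. Drusvyatskiy et al. (2015) proved that the cliques together give the minimal face when $G$ is chordal, and Drusvyatskiy et al. (2017) adapted the method to noisy cliques. For points in general position, these methods need cliques on at least $d+2$ vertices.

The closest work under our hypothesis is that of Fomin et al. (2026), who say that the partial matrix *excludes a $t$-block pattern*. Using large cliques, they reduce the question of realizability in $\mathbb R^d$ to a principal submatrix of order $(d+1)^{\mathcal O(t^2)}$, in polynomial time. Theorem 6 below shows that a submatrix of order nearly linear in $t$ suffices for fixed $d$, although we do not claim to find it in polynomial time. Krivelevich et al. (preprint) prove rigidity for expanders that are $t$-joined with $p/t$ of order $d$. Their result concerns continuous motions of generic points within $\mathbb R^d$, whereas (1) contains realizations in all dimensions.

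Our proofs borrow several ideas. Diagonal scaling was applied to inertia problems by Kwan and Wigderson (2023), and by Tang et al. (2025) to matrices that vanish on a spectral expander. The scaling below is a variant of those of Forster (2002) and Chen and Zhang (2026). Separating points by a Gaussian projection is standard; see Arora et al. (2009). For matrices of bounded rank, results like Lemma 1 go back to Alon et al. (2005); here only the positive inertia is bounded. The use of concentration of measure in Section 5 is in the spirit of Bollobás and Erdős (1976) and Frankl and Rödl (1987).

## 4. Facial reduction for incomplete clusters

### 4.1. Overview of the method

Facial reduction needs distances to be determined by the constraints, whether or not they are prescribed. We show that deleting a small exceptional set from a $t$-joined cluster leaves a rigid set. The rigid set is treated as a clique, and each exceptional point keeps its own row.

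**Alg. 1** Reduction of $t$-joined clusters

1. In each cluster, find a small set $\mathcal X$ whose complement is rigid.
2. Form the matrix $U$ and the reduced constraint set $\bar E$.
3. Solve the reduced SDP for $Z$, and return $K=UZU^\top$.

### 4.2. Finding the rigid part of a cluster (Step I)

#### 4.2.1. Matrices with few positive eigenvalues

**Lemma 1** *For every $d$ there are constants $c_d,c_d'$ with the following property. Put*

$$
s=s(d,t)=\left\lfloor\min\left\{c_d\,t(\log 2t)^{d/2},\ t\,(64(d+1))^t\right\}\right\rfloor\ge1. \tag{2}
$$

*Let $M$ be a symmetric matrix indexed by the vertices of a $t$-joined graph. Suppose that $M$ has zero diagonal, has at most $d+1$ positive eigenvalues, and satisfies $|M_{ij}|\le\eta$ on every edge. Then there is a set $\mathcal X$ of at most $s$ vertices such that $|M_{ij}|\le c_d'\,\eta\log 2t$ for all $i,j\notin\mathcal X$.*

**Proof** For an even integer $k\ge2$, put

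$$
\gamma=\frac1{\sqrt{32(d+1)}},\qquad \rho=\frac\gamma{10},\qquad \delta=\frac{\gamma}{200\sqrt{\log k}}.
$$

We first treat a special situation: $M$ has order $k$, its indices are partitioned into pairs with $|M_{ij}|\ge1$, and $|M_{ij}|\le\gamma^2\delta^2/4$ on edges. We show that $k\le s$.

*Scaling.* The function

$$
w\mapsto\|\mathbf{Diag}(w)^{1/2}M\,\mathbf{Diag}(w)^{1/2}\|_*+\sum_i(w_i-\log w_i)
$$

has compact sublevel sets in the open positive orthant. Let $w$ be a minimizer and let $B$ be the corresponding scaled matrix. Write $B=B_+-B_-$ in terms of its positive and negative spectral parts, and put $a_i=(B_++B_-)_{ii}$. By Sylvester's law of inertia, $\mathbf{rank}(B_+)\le d+1$.

Multiply one $w_i$ by $\tau>0$. By the triangle inequality for the two rescaled parts, the new nuclear norm is at most $\|B\|_*+(\tau-1)a_i$. Minimality gives $(\tau-1)(a_i+w_i)-\log\tau\ge0$ for all $\tau>0$. Differentiating at $\tau=1$ yields

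$$
a_i+w_i=1.
$$

In particular, $|B_{ij}|\le|M_{ij}|$. Since $B$ has zero diagonal, $(B_+)_{ii}=(B_-)_{ii}=a_i/2$, and hence

$$
|B_{ij}|\le\sqrt{a_ia_j}\le1. \tag{3}
$$

For each pair of the partition, $(1-a_i)(1-a_j)=w_iw_j\le B_{ij}^2\le a_ia_j$, so $a_i+a_j\ge1$. Thus $\mathbf{trace}(B_+)\ge k/4$, and

$$
\|B\|_F^2\ge\frac{(k/4)^2}{d+1}=2\gamma^2k^2.
$$

Call an ordered pair *heavy* if $|B_{ij}|\ge\gamma$. By (3), there are at least $\gamma^2k^2$ heavy pairs, and their ends lie in $\mathcal V=\{i:a_i\ge\gamma^2\}$.

Factor $B_+$ and $B_-$ as Gram matrices and normalize the vectors. For $i\in\mathcal V$ this gives unit vectors $u_i\in\mathbb R^{d+1}$ and $z_i\in\mathbb R^k$ with

$$
B_{ij}=\tfrac14\sqrt{a_ia_j}\;g_{ij},\qquad g_{ij}=\|z_i-z_j\|^2-\|u_i-u_j\|^2.
$$

Consequently,

$$
|g_{ij}|\ge4\gamma\ \text{ on heavy pairs},\qquad |g_{ij}|\le\delta^2\ \text{ on edges inside }\mathcal V. \tag{4}
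$$

*Concentration.* Partition the unit sphere of $\mathbb R^{d+1}$ into $Q=\mathcal O_d(\delta^{-d})$ cells of diameter at most $\delta$. Divide $\mathcal V$ into classes according to the cell containing $u_i$. Consider a class $\mathcal P$ with at least $10t$ elements. By (4), its edges satisfy $\|z_i-z_j\|\le\sqrt2\,\delta$.

Let $f_i=\xi^\top z_i$, where $\xi$ is a standard Gaussian vector. Since $\rho/4=5\delta\sqrt{\log k}$, a given edge of $\mathcal P$ has $|f_i-f_j|>\rho/4$ with probability at most $2k^{-25/4}$. With probability at least $3/4$, no edge of $\mathcal P$ does so. Call this event *good*.

The $t$ vertices of $\mathcal P$ with the lowest values of $f$ are joined by an edge to the $t$ with the highest values. On the good event, all the remaining values therefore lie in an interval of length $\rho/4$. At most $4t|\mathcal P|$ ordered pairs in $\mathcal P$ then have $|f_i-f_j|>\rho/4$.

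Call a pair *far* if $\|z_i-z_j\|>\rho$. A far pair has $|f_i-f_j|\le\rho/4$ with probability at most $1/4$. So, with probability at least $1/2$, the good event occurs and this pair is among those just counted. Taking expectations shows that $\mathcal P$ has at most $8t|\mathcal P|$ ordered far pairs.

Some vertex thus has at most $8t$ far partners in $\mathcal P$. Delete these partners and call what remains the *core* of $\mathcal P$. The core has at least $2t$ vertices, and its vectors $z_i$ form a set of diameter at most $2\rho$.

*Counting.* Take two cores, possibly equal. As $i$ ranges over one and $j$ over the other, $\|z_i-z_j\|$ varies by at most $4\rho$ and $\|u_i-u_j\|$ by at most $2\delta$. Both distances are at most $2$, so $g_{ij}$ varies by at most $16\rho+8\delta$. One of these pairs is an edge. Hence all of them satisfy

$$
|g_{ij}|\le\delta^2+16\rho+8\delta<4\gamma,
$$

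and none is heavy. At most $10tQ$ vertices of $\mathcal V$ lie outside the cores, so $\gamma^2k^2\le20tQk$. This says that $k=\mathcal O_d(t(\log k)^{d/2})$. It follows first that $k=\mathcal O_d(t^2)$, and then that $k\le c_d\,t(\log2t)^{d/2}$ for a suitable $c_d$.

For the second term in (2), note that heavy pairs are not edges. They therefore form a graph with no $K_{t,t}$ and with average degree at least $\gamma^2k$. If $\gamma^2k\ge2t$, counting $t$-subsets of neighborhoods and using convexity gives

$$
k\,\frac{(\gamma^2k/2)^t}{t!}\le(t-1)\binom kt,
$$

so $k\le t(2/\gamma^2)^t=t(64(d+1))^t$. The same bound is immediate if $\gamma^2k<2t$. Thus $k\le s$.

*The general case.* Let $k$ be the even member of $\{s+1,s+2\}$. If $\eta>0$, put $\Delta=4\eta/(\gamma^2\delta^2)=\mathcal O_d(\eta\log2t)$. If $\eta=0$, let $\Delta>0$ be smaller than every nonzero $|M_{ij}|$. Let $\mathcal X$ be the vertex set of a maximal matching among the pairs with $|M_{ij}|>\Delta$.

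If $|\mathcal X|>s$, restrict $M/\Delta$ to the vertices of $k/2$ matched pairs. By interlacing, this submatrix has at most $d+1$ positive eigenvalues, and it contradicts the special case. Hence $|\mathcal X|\le s$. Maximality of the matching gives the required bound outside $\mathcal X$. ∎

#### 4.2.2. Arbitrary points

From now on, $s$ is the number in (2).

**Theorem 2** *Let $G$ be $t$-joined and let $x_1,\dots,x_p\in\mathbb R^d$ be arbitrary.*

1. *Let $y_1,\dots,y_p$ be points in any Euclidean space with $\big|\|y_i-y_j\|^2-\|x_i-x_j\|^2\big|\le\eta$ on edges. After at most $s$ points are deleted, this error is at most $c_d'\,\eta\log2t$ for all pairs.*
2. *There is a set $\mathcal X$ with $|\mathcal X|\le s$ such that $\mathcal C\setminus\mathcal X$ is rigid in $\mathcal C$.*

**Proof** Put $M_{ij}=\|y_i-y_j\|^2-\|x_i-x_j\|^2$. If $\sum_i\lambda_i=0$ and $\sum_i\lambda_ix_i=0$, then

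$$
\lambda^\top M\lambda=-2\Big\|\sum_i\lambda_iy_i\Big\|^2\le0.
$$

These vectors $\lambda$ form a subspace of codimension at most $d+1$. So $M$ has at most $d+1$ positive eigenvalues, and Lemma 1 gives item 1.

For item 2, the matrices $M$ arising from realizations form a convex set: concatenating $\sqrt\tau\,y_i$ and $\sqrt{1-\tau}\,y_i'$ produces the corresponding convex combination. For each entry that does not vanish identically on this set, choose a matrix in which it is nonzero. Take a convex combination of these matrices whose weights avoid finitely many hyperplanes, so that all these entries are nonzero simultaneously. Apply item 1, with $\eta=0$, to the resulting realization. Every entry with both indices outside the deleted set then vanishes identically. ∎

Item 1 also covers curved clusters. If the data lie within distance $h$ of a $d$-dimensional affine space, take the $x_i$ to be their projections. Every configuration preserving the original edge lengths then satisfies item 1 with $\eta=4h^2$. In this approximate statement, the deleted points may depend on the configuration.

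#### 4.2.3. Points in general position

We use the following standard fact about trilateration.

**Lemma 3** *If a point $y$ satisfies $\|y-x_j\|=\|x_v-x_j\|$ for all $j\in\mathcal A$, then $\|y-\xi\|=\|x_v-\xi\|$ for all $\xi\in\mathbf{aff}(\mathcal A)$. In particular, $y=x_v$ if $x_v\in\mathbf{aff}(\mathcal A)$.*

**Proof** The function $\xi\mapsto\|y-\xi\|^2-\|x_v-\xi\|^2$ is affine. ∎

Points are in *general position* if any $d+1$ or fewer of them are affinely independent.

**Theorem 4** *There is a constant $c_d''$ with the following property. Every $t$-joined graph on $p\ge c_d''\,t(\log2t)^{d/2}$ vertices has a set $\mathcal X$ with $|\mathcal X|\le t-1$ such that $\mathcal C\setminus\mathcal X$ is rigid in $\mathcal C$ for every choice of points in general position in $\mathbb R^d$. Such a set can be found from the graph alone in randomized polynomial time, with high probability.*

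**Proof** The edge expansion of a graph on $\mathcal W$ is the minimum of $e(\mathcal A,\mathcal W\setminus\mathcal A)/|\mathcal A|$ over $1\le|\mathcal A|\le|\mathcal W|/2$. For graphs with at most $p$ vertices, Arora et al. (2009) give a randomized polynomial-time algorithm that finds a set attaining this minimum within a factor $c\sqrt{\log p}$, where $c$ is absolute. Put $\beta=cd\sqrt{\log p}$. If $c_d''$ is large enough, then $p\ge2s+t$ and $p>(4\beta+3)t$.

Start with $\mathcal X=\emptyset$ and $\mathcal W=\mathcal C$. As long as the algorithm returns a set $\mathcal A\subseteq\mathcal W$ of ratio at most $\beta$, move $\mathcal A$ from $\mathcal W$ to $\mathcal X$. Throughout, $e(\mathcal X,\mathcal W)\le\beta|\mathcal X|$.

Suppose that $|\mathcal X|\ge t$ at some stage. At the first such stage, $|\mathcal W|\ge(p-t)/2$. The set $\mathcal X$ contains at least $|\mathcal X|/(2t)$ disjoint $t$-sets, and each has more than $|\mathcal W|-t$ neighbors in $\mathcal W$. Hence

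$$
e(\mathcal X,\mathcal W)\ge\frac{p-3t}{4t}\,|\mathcal X|>\beta|\mathcal X|,
$$

a contradiction. So the process stops with $|\mathcal X|<t$, and the graph induced on $\mathcal W$ has edge expansion greater than $d$.

Now fix points in general position, and let $\mathcal R$ be a largest rigid set in $\mathcal W$. By Theorem 2, $|\mathcal W\setminus\mathcal R|\le s\le|\mathcal W|/2$. If $\mathcal R\ne\mathcal W$, expansion gives a vertex $v\in\mathcal W\setminus\mathcal R$ with at least $d+1$ neighbors in $\mathcal R$. Their affine hull is $\mathbb R^d$, so Lemma 3 shows that $\mathcal R\cup\{v\}$ is rigid, a contradiction. Thus $\mathcal W$ is rigid in itself, and hence in $\mathcal C$. ∎

The bound $t-1$ is attained by a clique together with $t-1$ isolated vertices.

### 4.3. Reducing the variables and constraints (Step II)

Suppose that $\mathcal R=\mathcal C\setminus\mathcal X$ is rigid in $\mathcal C$, and number its points first. Let $P$ have columns $x_j$, $j\in\mathcal R$. Let the columns of $\bar U$ be an orthonormal basis of the range of $[P^\top\ \boldsymbol e]$, and put

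$$
U=\begin{bmatrix}\bar U&0\\0&I_{n-|\mathcal R|}\end{bmatrix}\in\mathbb R^{n\times r}.
$$

Choose a basis $\mathcal B$ of $\mathcal R$, and a basis $\mathcal B_v$ of $N(v)\cap\mathcal R$ for each $v\in\mathcal X$. Let $\bar E$ consist of all pairs in $\mathcal B$, the edges from each $v\in\mathcal X$ to $\mathcal B_v$, and the edges inside $\mathcal X$. We can now state the main theorem.

**Theorem 5** *With this notation,*

$$
\mathcal F=\{K\in(U\mathcal S^r_+U^\top)\cap\mathcal S^n_C:\ \mathcal K(K)_{ij}=\|x_i-x_j\|^2\text{ for all }ij\in\bar E\},
$$

*where*

$$
r\le n-p+d+1+|\mathcal X|,\qquad |\bar E|\le\binom{d+1+|\mathcal X|}{2}.
$$

*For every $t$-joined cluster one can take $|\mathcal X|\le s=\mathcal O_d(t(\log2t)^{d/2})$. If the points are in general position and $p\ge c_d''\,t(\log2t)^{d/2}$, one can take $|\mathcal X|\le t-1$.*

**Proof** Let $K$ be the Gram matrix of $y_1,\dots,y_n$. Then $K\in U\mathcal S^r_+U^\top$ exactly when every coordinate of $y$, viewed as a vector in $\mathbb R^n$, lies in the range of $U$. Equivalently, there is an affine map $\varphi$ with $y_j=\varphi(x_j)$ for all $j\in\mathcal R$.

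If $K\in\mathcal F$, rigidity provides such a map, and all the constraints in $\bar E$ hold.

Conversely, let $K$ belong to the right-hand side. The map $\varphi$ preserves the distances in $\mathcal B$, so it is an isometry on $\mathbf{aff}(\mathcal R)$. To check distances, we may therefore assume that $y=x$ on $\mathcal R$. The edges inside $\mathcal R$ then have the correct lengths. Lemma 3, applied to $\mathcal B_v$, gives the correct lengths for all edges from $v\in\mathcal X$ to $\mathcal R$. The remaining edges belong to $\bar E$. Thus $K\in\mathcal F$.

The matrix $\bar U$ has at most $d+1$ columns, and

$$
|\bar E|\le\binom{d+1}2+(d+1)|\mathcal X|+\binom{|\mathcal X|}2=\binom{d+1+|\mathcal X|}2.
$$

The bounds on $|\mathcal X|$ are Theorems 2 and 4. ∎

For a clique, $\mathcal X=\emptyset$ recovers Theorem 2 of SFU. At the other extreme, Alon (1994) constructed triangle-free regular graphs of degree $\Theta(p^{2/3})$ whose other adjacency eigenvalues are $\mathcal O(p^{1/3})$ in absolute value. By the expander mixing lemma, they are $t$-joined with $t=\mathcal O(p^{2/3})$. For large such clusters in general position, the cliques give no reduction, while Theorem 5 leaves only $d+\mathcal O(p^{2/3})$ of the $p$ rows.

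The pairs in $\mathcal B$ need not be edges. The next result gives a reduction that uses only prescribed distances, and it also applies to inconsistent data.

**Theorem 6** *Let $G$ be $t$-joined, and let $D_{ij}$, $ij\in E$, be arbitrary nonnegative numbers.*

1. *If $\mathcal C$ has a realization in $\mathbb R^d$, there is a set $\mathcal H$ of at most $6(d+1)s$ vertices such that every realization of $\mathcal H$ extends uniquely to a realization of $\mathcal C$ in the same space.*
2. *If $\mathcal C$ has no realization in $\mathbb R^d$, then some set of at most $6(d+1)s+d+3$ vertices has none.*

**Proof** For item 1, let $x$ be a realization in $\mathbb R^d$. Choose $2s+1$ disjoint sets successively, each a basis of the vertices not yet chosen, and let $\mathcal H_0$ be their union. If the vertices run out, take $\mathcal H=\mathcal C$. Otherwise, every point outside $\mathcal H_0$ lies in the affine hull of each chosen basis. Theorem 2 gives a set $\mathcal R_0$, rigid in $\mathcal H_0$, with $|\mathcal H_0\setminus\mathcal R_0|\le s$. It contains at least $s+1$ of the bases. Put

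$$
\mathcal T=\{v\notin\mathcal H_0:\ x_v\notin\mathbf{aff}(N(v)\cap\mathcal R_0)\}.
$$

For $v\in\mathcal T$, choose an affine function $h_v$ that vanishes on $\mathbf{aff}(N(v)\cap\mathcal R_0)$ and has $h_v(x_v)=1$. Define a symmetric matrix on $\mathcal T\cup\mathcal R_0$ by $M_{vj}=M_{jv}=h_v(x_j)$ for $v\in\mathcal T$ and $j\in\mathcal R_0$, with all other entries zero. It vanishes on edges. Its off-diagonal block has rank at most $d+1$, so it has at most $d+1$ positive eigenvalues.

By Lemma 1, some set of at most $s$ indices meets every nonzero entry. Each row indexed by $\mathcal T$ has at least $s+1$ nonzero entries, one in each basis contained in $\mathcal R_0$. Its index must therefore belong to this set, and so $|\mathcal T|\le s$.

Let $\mathcal X=(\mathcal H_0\setminus\mathcal R_0)\cup\mathcal T$ and $\mathcal R=\mathcal C\setminus\mathcal X$. Form $\mathcal H$ from $\mathcal H_0\cup\mathcal T$ by adding a basis of $N(v)\cap\mathcal R$ for each $v\in\mathcal X$. Then

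$$
|\mathcal H|\le(d+1)(2s+1)+s+2s(d+1)\le6(d+1)s.
$$

Given a realization $y$ of $\mathcal H$, arrange that $y=x$ on $\mathcal R_0$. By Lemma 3, the edges to $\mathcal R_0$ force $y_v=x_v\in\mathbf{aff}(\mathcal R_0)$ for every $v\in\mathcal R\setminus\mathcal R_0$, both within $\mathcal H$ and in any extension. This assignment satisfies the edges inside $\mathcal R$. It satisfies those between $\mathcal X$ and $\mathcal R$ by Lemma 3 and the added bases. The edges inside $\mathcal X$ lie in $\mathcal H$. This proves item 1.

For item 2, let $\mathcal W$ be a minimal set with no realization in $\mathbb R^d$, and fix $v\in\mathcal W$. Apply the construction above to a realization $x$ of $\mathcal W\setminus\{v\}$ in $\mathbb R^d$. If the vertices run out, $\mathcal W$ is already small enough.

Otherwise, let $\mathcal A$ be a basis of $N(v)\cap\mathcal R$. Let $\psi$ be the affine function on $\mathbf{aff}(\mathcal A)$ with $\psi(x_j)=D_{vj}-\|x_j\|^2$ for $j\in\mathcal A$. If this equation fails for some $j\in N(v)\cap\mathcal R$, add one such $j$ to $\mathcal A$.

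Suppose that $\mathcal H\cup\mathcal A\cup\{v\}$ has a realization $y$ in $\mathbb R^d$. As above, its restriction to $\mathcal H\cup\mathcal A$ extends to $\mathcal W\setminus\{v\}$, and we may assume that $y=x$ on $\mathcal R$. The affine function $\xi\mapsto\|y_v-\xi\|^2-\|\xi\|^2$ agrees with $\psi$ on the basis, and hence on its affine hull. So no violating $j$ was added, and all edges from $v$ to $\mathcal R$ have the correct lengths. The edges from $v$ to $\mathcal X\subseteq\mathcal H$ do too. This realizes $\mathcal W$ in $\mathbb R^d$, a contradiction. By minimality, $\mathcal W=\mathcal H\cup\mathcal A\cup\{v\}$, which gives the bound. ∎

By (2), the size in item 2 is both $\mathcal O_d(t(\log2t)^{d/2})$ and $(d+1)^{\mathcal O(t)}$. For $t\ge2$ it cannot be smaller than $2t-1$. Indeed, a cycle on $2t-1$ vertices is vacuously $t$-joined, and it is a minimal obstruction when one edge is longer than all the others together.

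### 4.4. The reduced SDP (Step III)

Suppose that the data are partitioned into $q$ clusters, each $t$-joined and of dimension at most $d$. Let $E_B$ be any set of links between clusters. Let $U$ be block diagonal, with blocks $\bar U_\ell$ and $I_{|\mathcal X_\ell|}$ for the $\ell$-th cluster. Its range is the intersection of the ranges given by Theorem 5 for the individual clusters, and $U^\top U=I$. The unfolding problem is therefore equivalent to

$$
\begin{aligned}
\textbf{maximize}\quad&\mathbf{trace}(Z)\\
\textbf{subject to}\quad&\mathcal K(UZU^\top)_{ij}=\|x_i-x_j\|^2,&&ij\in\bar E_1\cup\dots\cup\bar E_q,\\
&\mathcal K(UZU^\top)_{ij}\le D_{ij},&&ij\in E_B,\\
&\boldsymbol e^\top UZU^\top\boldsymbol e=0,\quad Z\succeq0.
\end{aligned}
$$

The matrix $Z$ has order at most $q(d+1+s)$. Under the hypotheses of Theorem 4, its order is at most $q(d+t)$, and there are at most $q\binom{d+t}{2}+|E_B|$ distance constraints. For $t=1$, these are the sizes obtained in SFU.

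## 5. Sharpness

The logarithmic factor in Lemma 1 came from a Gaussian union bound. We now show that it is necessary, with the same exponent.

**Theorem 7** *For every $d$ and infinitely many $t$, there is a $t$-joined cluster of*

$$
p\ge\frac{t(\log t)^{d/2}}{(\log\log t)^{4d}}
$$

*points in general position in $\mathbb R^d$ that also has an affinely independent realization. For this cluster, with $n=p$, the set $\mathcal F$ lies in no proper face of $\mathcal S^p_+\cap\mathcal S^p_C$, no distance constraint is redundant, and every rigid set has at most $d+1$ points.*

**Proof** Fix $d$ and let $m$ be a sufficiently large integer. Put

$$
L=\lceil\log m\rceil,\quad J=L^2,\quad \nu=mL^2,\quad \theta=\nu L,\quad \Lambda=\nu^2,\quad \varepsilon=\frac{m^{-d}}{2J}.
$$

Thus $\Lambda/\theta=mL$. The *density* of a subset of a finite set is its relative size. We use one building block to approximate a prescribed distance and another to correct the final error.

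*Approximate distances.* Let $\Omega=\{0,\dots,2\nu-1\}^{\nu^2}$. We claim that, if $\mathcal A,\mathcal B\subseteq\Omega$ have density at least $\varepsilon$ and $0\le R\le\Lambda$, then

$$
\big|\|a-b\|-R\big|\le\theta\quad\text{for some }a\in\mathcal A,\ b\in\mathcal B. \tag{5}
$$

Adding $\nu$ modulo $2\nu$ in the first $l$ coordinates defines a bijection $\sigma$ of $\Omega$ that moves every point by exactly $\nu\sqrt l$. Choose $0\le l\le\nu^2$ with $|\nu\sqrt l-R|\le\nu$.

By Gaussian concentration, two Borel sets at distance $h$ have standard Gaussian measures whose product is at most $e^{-h^2/4}$ (Maurey, 1991). Applying $2\nu$ times the normal distribution function in each coordinate gives a $2\nu$-Lipschitz map that carries Gaussian measure to the uniform measure on $[0,2\nu]^{\nu^2}$. Replace each point of $\Omega$ by its unit cube, which has diameter $\nu$. It follows that $\sigma(\mathcal A)$ and $\mathcal B$ contain points at distance at most $6\nu\sqrt{\log(1/\varepsilon)}+2\nu$. This is $\mathcal O_d(\nu\sqrt L)$, and so is at most $\theta-\nu$. The triangle inequality gives (5).

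*Exact distances.* Choose a prime $\pi$ with $\Lambda^2<\pi\le2\Lambda^2$, and let $\Gamma=\mathbb F_\pi^{d+2}$. For distinct $u,v\in\Gamma$, let $W_{uv}\in\{0,\dots,\pi-1\}$ represent $u\cdot v$, and put $W_{uu}=0$. With $\kappa=\pi|\Gamma|$, the matrix $(\kappa I-W)/2$ is positive definite by diagonal dominance. It is therefore the Gram matrix of points $g_u$ with

$$
\|g_u-g_v\|^2=\kappa+W_{uv}\qquad(u\ne v).
$$

We claim that, between any two subsets of $\Gamma$ of density at least $m^{-d}/2$, every value in $\{0,\dots,\pi-1\}$ occurs as $W_{uv}$ with $u\ne v$. Pass to disjoint subsets $\mathcal A,\mathcal B$ of density at least $m^{-d}/5$. For each nontrivial additive character $\chi$ of $\mathbb F_\pi$, the matrix $(\chi(u\cdot v))$ has orthogonal rows of norm $\sqrt{|\Gamma|}$. By Fourier inversion, each value of $u\cdot v$ occurs on $\mathcal A\times\mathcal B$ at least

$$
\frac{|\mathcal A||\mathcal B|}{\pi}-\sqrt{|\mathcal A||\mathcal B||\Gamma|}
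$$

times. This number is positive because $\pi^d>25m^{2d}$.

*The cluster.* Put

$$
\mathcal C=\{1,\dots,m\}^d\times\Omega^J\times\Gamma,\qquad t=2|\Omega|^J|\Gamma|,\qquad p=|\mathcal C|=tm^d/2.
$$

For a vertex $i=(\alpha,a_J,\dots,a_1,u)$, define

$$
x_i=2^{J+2}\theta\,\alpha\in\mathbb R^d,\qquad y_i=(2^Ja_J,\dots,2a_1,\ g_u,\ \mathbf 1_i),
$$

where $\mathbf 1_i$ is the $i$-th unit vector of $\mathbb R^{\mathcal C}$. The last block makes the $y_i$ affinely independent. Join distinct vertices $i,j$ exactly when $\|x_i-x_j\|=\|y_i-y_j\|$, so that $y$ is a realization.

*The graph is $t$-joined.* Take two disjoint $t$-sets. Fixing the first component divides $\mathcal C$ into $m^d$ slices of size $t/2$. The first set has density at least $m^{-d}$ in some slice $\alpha$. The second has at least $t/2$ elements outside that slice, so it has density at least $m^{-d}$ in a slice $\beta\ne\alpha$. Define the integer

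$$
r_J=4^{J+2}\theta^2\|\alpha-\beta\|^2-\kappa-2.
$$

We choose the components $a_j,b_j$ of one vertex from each set, for $j=J,\dots,1$, and put $r_{j-1}=r_j-4^j\|a_j-b_j\|^2$. We maintain

$$
9\theta^2\le r_j/4^j\le\Lambda^2, \tag{6}
$$

together with the condition that both remaining fibers have density at least $m^{-d}-(J-j)\varepsilon$ in $\Omega^j\times\Gamma$. For $j=J$, the lower bound in (6) holds because $\kappa$ is bounded by a polynomial in $m$, so that $\kappa+2\le4^J$. The upper bound holds because $4\theta m\sqrt d\le\Lambda$.

At stage $j$, averaging shows that, on each side, at least an $\varepsilon$ fraction of the choices in $\Omega$ leave a fiber of density at least $m^{-d}-(J-j+1)\varepsilon$. Put $R_j=\sqrt{r_j}/2^j$. Apply (5) to these two sets of choices, with $R=R_j-2\theta$. We obtain

$$
R_j-3\theta\le\|a_j-b_j\|\le R_j-\theta.
$$

Hence

$$
\frac{r_{j-1}}{4^{j-1}}=4\left(R_j^2-\|a_j-b_j\|^2\right)\in[4\theta R_j,\ 24\theta R_j]\subseteq[9\theta^2,\ \Lambda^2],
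$$

where we used $3\theta\le R_j\le\Lambda$ and $24\theta\le\Lambda$. This preserves (6).

At the end, $r_0$ is an integer in $[0,\Lambda^2]$, and both fibers have density at least $m^{-d}/2$ in $\Gamma$. Choose $u\ne v$ in these fibers with $W_{uv}=r_0$. The resulting vertices $i,i'$ satisfy

$$
\|y_i-y_{i'}\|^2=(r_J-r_0)+(\kappa+r_0)+2=\|x_i-x_{i'}\|^2,
$$

so they are adjacent.

*Size and general position.* We have $m\le\log t=\mathcal O_d(m^2L^7)$. Thus $m$ is at least a constant multiple of $(\log t)^{1/2}/(\log\log t)^{7/2}$. Since $p=tm^d/2$, the stated bound follows for large $m$.

The squared distance matrix of $y$ lies in the interior of the cone of Euclidean distance matrices, because its centered Gram matrix has rank $p-1$. Every sufficiently small change of its off-diagonal entries is therefore again realized by affinely independent points. In particular, we may move the $x_i$ slightly into general position, keep the graph, and retain an affinely independent realization.

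This realization gives a matrix of rank $p-1$ in $\mathcal F$, so no proper face contains $\mathcal F$. Each of its distances can be varied on its own, so no constraint is redundant. A rigid set must be affinely independent in $\mathbb R^d$, so it has at most $d+1$ points. ∎

## 6. Conclusions

Exact reduction of variables and constraints extends from cliques to all clusters whose missing distances contain no $t\times t$ block. For fixed $d$, such a cluster needs $\mathcal O_d(t(\log2t)^{d/2})$ rows, and the exponent of the logarithm cannot be lowered. Two questions remain. The upper and lower bounds differ by a power of $\log\log t$. Also, our polynomial-time construction of the exceptional set assumes general position; for arbitrary points we have proved only that the set exists.

## References

(SFU) Large-scale manifold learning by semidefinite facial reduction. Manuscript, S. C. H. Hoi and W. Buntine, editors.

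N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics*, 1:R12, 1994.

N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *Journal of Combinatorial Theory, Series A*, 111:310–326, 2005.

S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 56(2), 2009.

B. Bollobás and P. Erdős. On a Ramsey–Turán type problem. *Journal of Combinatorial Theory, Series B*, 21:166–168, 1976.

Z. Chen and X.-D. Zhang. The order of the inertia bound for random graphs. arXiv:2611.27000, 2026.

D. Drusvyatskiy, G. Pataki, and H. Wolkowicz. Coordinate shadows of semidefinite and Euclidean distance matrices. *SIAM Journal on Optimization*, 25(2), 2015.

D. Drusvyatskiy, N. Krislock, Y.-L. Voronin, and H. Wolkowicz. Noisy Euclidean distance realization: robust facial reduction and the Pareto frontier. *SIAM Journal on Optimization*, 27(4), 2017.

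F. V. Fomin, P. A. Golovach, M. S. Ramanujan, and S. Saurabh. Algorithms for Euclidean distance matrix completion: exploiting proximity to triviality. arXiv:2603.19447, 2026.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625, 2002.

P. Frankl and V. Rödl. Forbidden intersections. *Transactions of the American Mathematical Society*, 300:259–286, 1987.

N. Krislock and H. Wolkowicz. Explicit sensor network localization using semidefinite representations and facial reductions. *SIAM Journal on Optimization*, 20(5):2679–2708, 2010.

M. Krivelevich, A. Lew, and P. Michaeli. Rigidity of expanders and pseudorandom graphs. Preprint.

M. Kwan and Y. Wigderson. The inertia bound is far from tight. arXiv:2312.04925, 2023.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1:188–197, 1991.

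Q. Tang, S. Zhang, and C. Elphick. Inertia, independence and expanders. arXiv:2505.07305, 2025.

K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. In *Proceedings of CVPR*, volume II, pages 988–995, 2004.
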